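# Collaborative Gain in Federated LoRA without a Benign Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated low-rank adaptation (LoRA) improves locally fine-tuned weights by pooling clients that share an unknown backbone. This paper asks how much of the improvement survives when the $m$ benign clients are a vanishing fraction of the $K$ participants and cannot be identified. The other clients may upload arbitrary matrices, chosen with knowledge of the benign ones. We show that, for wide layers, the minimax gain is a staircase. If $K=\lfloor m^\alpha\rfloor$, the best refinement removes asymptotically exactly the fraction $1/\lfloor\alpha\rfloor$ of the local mean squared error, averaged over the benign clients. The gain first falls to $1/d$ at $K\sim m^d/d!$, and it takes $e^{\Theta(m)}$ clients to erase it. The optimal procedure improves all plausible collaborative sets at once. It needs no incoherence, boundedness or separation condition, and runs in polynomial time for fixed $\alpha$ and fixed accuracy.

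## 1 Introduction

Large language models are usually specialized on data sets far smaller than those used for pretraining. Low-rank adaptation [14] does so by replacing a pretrained matrix $W_0\in\mathbb R^{q\times p}$ with
$$W=W_0+BA,\qquad B\in\mathbb R^{q\times r},\quad A\in\mathbb R^{r\times p},\quad r\ll\min(p,q).$$
When several clients adapt the same backbone, their weights agree up to low-rank terms. A server can exploit this agreement to reduce their estimation errors without seeing their data.

He, Chen and Feng [13] quantified this benefit for a server that observes only preliminary local estimators and does not know $W_0$. Their procedure, CLAIR, screens out contaminated clients through pairwise contrasts and averages the others outside the shared row space. In the oracle case, with $m$ benign clients and isotropic errors, it removes the fraction
$$\frac{(m-1)(p-r)}{mp}\tag{1}$$
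of the local mean squared error (MSE) [13, Theorem 4]. The guarantee passes through recovery of the benign set. The voting step needs a benign majority, and the conditions for the convex program force the contaminated fraction below $1/(16r)$.

Recovering the benign set is only a means to this gain. We therefore ask: *how many contaminated clients does it take to erase the gain, and how much is left before that point?*

An example shows the difficulty. Suppose $m^2$ clients upload $Z_i+Z_j'$ for $i,j\le m$, where all the $Z_i$ and $Z_j'$ are independent noise matrices. Row $i$ looks like a benign set with backbone $Z_i$, and column $j$ looks like one with backbone $Z'_j$. The server cannot tell which half of an upload is noise. Yet halving every upload halves the error under both explanations. The issue is whether such a compromise exists for every arrangement of the contaminated uploads.

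To our knowledge, earlier work does not address this question. Robust multi-task learning [7, 22, 23] and Byzantine-robust personalization [18, 24] bound the error caused by a limited fraction of outliers. Qiao [21] studies collaborative classification with untrusted users, where the learner can request fresh samples. List-decodable estimation [3, 4, 5, 6] allows an adversarial majority and returns a list of candidate means. In our setting, even without adapters, the bounded-covariance guarantee of [3] gives relative squared error of order $K/m^2$, up to logarithms. It is uninformative from $K\approx m^2$ onward. Moreover, a client's own upload is not an independent sample with which to select from the list.

We propose Minimax Alignment over Rival Coalitions (MARC). Conceptually, it considers every group of clients whose contrasts could have come from a benign set. It then chooses one correction per client to maximize the smallest gain over these groups.

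Theoretically, we show that MARC is asymptotically minimax, including the constant. For wide layers and $m\to\infty$, the optimal gain is as follows.

| Number of clients | Fraction of local MSE removed |
|---|---|
| $K=o(m^2)$ | $1$ |
| $\binom{m+1}{2}\le K=o(m^3)$ | $1/2$ |
| $\binom{m+d-1}{d}\le K=o(m^{d+1})$, $d$ fixed | $1/d$ |
| $\log m\ll\log K\ll m$ | $(1+o(1))\log(m/\log K)/\log K$ |
| $K\ge m2^{m-1}$ | $0$ |

Thus a constant gain survives any polynomial number of contaminated clients. We also prove that $\binom{m+d-1}{d}$ is asymptotically the smallest $K$ at which the gain falls to $1/d$.

The argument borrows several ideas. Near-orthogonality of high-dimensional noise is the geometric picture of Hall, Marron and Neeman [11]. Optimizing against all consistent explanations is in the spirit of the one-inclusion algorithm [12]. We use the forward–backward martingale decomposition of Lyons and Zheng [17], in the discrete form of [19]. The comparison between the growth of a random walk and its nearly harmonic embeddings was inspired by [2, 20].

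### 1.1 Notation

Write $[K]=\{1,\dots,K\}$ and $\ell=\min(p,q)$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. For a random matrix, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants, which may differ between statements.

## 2 Problem setup

Each client $k\in[K]$ uploads a matrix $\widehat W^{(k)}\in\mathbb R^{q\times p}$. An unknown set $\mathcal C\subseteq[K]$ of size $m\ge2$ is benign, and $1\le r<\ell$.

**Assumption 1 (Benign clients).** For $k\in\mathcal C$,
$$\widehat W^{(k)}=W^{(k)}+\Xi_k,\qquad W^{(k)}=W_0+B^{(k)}A,$$
where $W_0$, $A$ and $B^{(k)}$ are arbitrary and unknown. The errors $\Xi_k$ are independent, with independent $N(0,\tau^2)$ entries.

**Assumption 2 (Contaminated clients).** The other uploads are arbitrary, possibly randomized, functions of $\mathcal C$, the parameters and the benign uploads.

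The server knows $m$, $r$ and $\tau$. We rescale so that $\tau^2=1/(pq)$, which makes the local MSE equal to one. A procedure maps the uploads to refined estimators $\widetilde W^{(k)}$. Its gain is
$$\operatorname{gain}(\widetilde W)=\inf\Big\{1-\frac1m\sum_{k\in\mathcal C}\mathbb E\|\widetilde W^{(k)}-W^{(k)}\|^2\Big\},$$
where the infimum is over $\mathcal C$, the parameters and the contamination. The minimax gain is $\mathsf G=\sup_{\widetilde W}\operatorname{gain}(\widetilde W)$. Returning the uploads unchanged shows that $\mathsf G\ge0$.

**Remark 1 (Role of the shared row space).** Our positive results use only that each $W^{(k)}-W_0$ has rank at most $r$, so the row spaces may differ between benign clients. Our negative results hold even if $A$ is shared and known.

## 3 Methodology

### 3.1 The MARC procedure

We first describe what a benign set looks like from the server. Fix $M,\rho,\kappa>0$ and $\delta\in(0,1)$.

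**Definition 1 (Alignment).** An alignment $h$ consists of a probability vector $w_h$ on $[K]$, with support $S_h$, and matrices $E_{h,k}$ for $k\in S_h$. For all $j,k\in S_h$ we require:

- **(A1)** $\operatorname{rank}\{(\widehat W^{(j)}-\widehat W^{(k)})-(E_{h,j}-E_{h,k})\}\le\rho$;
- **(A2)** $\big|\|E_{h,k}\|^2-1\big|\le\delta$ and $\|E_{h,k}\|_{\rm op}\le\kappa$;
- **(A3)** $w_h\{i:|\langle E_{h,j},E_{h,i}\rangle|>\delta\}\le1/M$.

An alignment thus proposes a weighted coalition together with errors for its members. The errors explain the pairwise contrasts up to low rank, have the right size, and are mostly near-orthogonal.

For corrections $\Phi=(\Phi_1,\dots,\Phi_K)$, the gain under $h$ is
$$\Gamma(\Phi,h)=\sum_k w_h(k)\big\{\|E_{h,k}\|^2-\|E_{h,k}-\Phi_k\|^2\big\}.$$
MARC solves the concave program
$$V=\max_{\|\Phi_1\|,\dots,\|\Phi_K\|\le2}\ \inf_h\ \Gamma(\Phi,h)\tag{2}$$
and returns $\widetilde W^{(k)}=\widehat W^{(k)}-\Phi_k$. We take the maximizer of least norm, which is a semialgebraic and hence measurable function of the uploads. If no alignment exists, we set $\Phi=0$ and $V=\infty$. The default parameters are
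$$M=m,\qquad\delta=\ell^{-1/2},\qquad\rho=2r,\qquad\kappa=3\ell^{-1/2}.\tag{3}$$

### 3.2 Oracle interpretation

Let $\nu$ be a finitely supported distribution on alignments. Draw $h\sim\nu$ and then $k\sim w_h$. An oracle who knows $\nu$ maximizes the expected gain by taking $\Phi_k=\mathbb E[E_{h,k}\mid k]$, which has norm at most 2. The resulting gain is $\|\mathbb E[E_{h,k}\mid k]\|_2^2$.

The expected gain is affine in $\nu$, and is continuous and concave in $\Phi$ on a compact convex set. Under these conditions Fan's minimax theorem [8] allows the maximum and infimum to be exchanged, so
$$V=\inf_\nu\big\|\mathbb E[E_{h,k}\mid k]\big\|_2^2.\tag{4}$$
Contamination can therefore reduce the gain only by making the rival explanations of a typical client's error cancel.

## 4 Computation

Program (2) ranges over exponentially many coalitions. For fixed accuracy, polynomially many linear programs suffice.

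Given $\delta$, put $a=\lceil64/\delta^2\rceil$ and use the parameters
$$M=m\delta^2/128,\qquad\rho=2(a+1)r,\qquad\kappa=6\ell^{-1/2}.\tag{5}$$
For each $J\subseteq[K]$ of size $a$, let $E_{J,k}$ be the residual of
$$\widehat W^{(k)}-\frac1a\sum_{j\in J}\widehat W^{(j)}$$
after removing its leading $(a+1)r$ singular components. These residuals satisfy (A1).

Let $S_J$ contain the clients whose residuals satisfy (A2). Let $\mathcal W_J$ be the set of probability vectors on $S_J$ that satisfy (A3) for every $j\in S_J$. This set is a polytope, and $\Gamma$ is linear in the weights.

> **Algorithm 1: Projected supergradient ascent for MARC**
>
> **Input:** the uploads, $m$, $r$, tolerance $\delta$, and number of steps $N$.
>
> **Initialization:** $\Phi=0$. If every $\mathcal W_J$ is empty, return the uploads.
>
> Repeat $N$ times:
> 1. By linear programming, find $J$ and $w\in\mathcal W_J$ that minimize the gain of $\Phi$.
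> 2. For $k\in S_J$, replace $\Phi_k$ by the projection of $\Phi_k+\frac12\sqrt{K/N}\,w(k)(E_{J,k}-\Phi_k)$ onto the ball of radius 2.
>
> **Output:** $\widehat W^{(k)}-\overline\Phi_k$, where $\overline\Phi$ averages the iterates used in step 1.

The feasible set has radius $2\sqrt K$ and the supergradients have norm at most 8. The standard subgradient bound [1] therefore gives optimization error at most $16\sqrt{K/N}$.

## 5 Recovery analysis

This section studies how much of the benign errors can be recovered from the uploads. We first give the obstructions and then a matching deterministic guarantee.

### 5.1 Identifiability

Index the clients by the $d$-subsets $T$ of $[m+d-1]$, and let client $T$ upload $\sum_{i\in T}Z_i$. For every $(d-1)$-subset $U$, the $m$ clients containing $U$ look benign. Each client then has $d$ equally plausible errors. A second construction, on the edges of a cube, gives each client two opposite errors.

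**Theorem 1 (Limits on the gain).** Under Assumptions 1–2, the following hold for all $p,q,r$.

(i) If $d\ge1$ is an integer and $K\ge\binom{m+d-1}{d}$, then
$$\mathsf G\le\frac{p-r}{p}\cdot\frac{m-1}{d(m+d-1)}<\frac1d.$$

(ii) If $K\ge m2^{m-1}$, then $\mathsf G=0$.

(iii) If $K\ge2m-1$, every procedure has $\sup\mathbb E\|\widetilde W^{(1)}-W^{(1)}\|^2\ge1$, where the supremum is over configurations with $1\in\mathcal C$.

For $d=1$, part (i) is exactly the oracle gain (1). Part (iii) explains why we average over $\mathcal C$: once the benign majority is lost, any one designated client can be denied its gain.

### 5.2 Stable recovery

**Theorem 2 (Simultaneous gain).** Let $\varepsilon\in(0,1)$ and let $d\ge1$ be an integer. Suppose that
$$K\le\Big(\frac{c\varepsilon^{10}M}{d}\Big)^{d+1},\qquad\delta\le\frac{c\varepsilon^6}{d},\qquad\rho\kappa^2\le\frac{c\varepsilon^6}{d^2}.\tag{6}$$
Then $V\ge(1-\varepsilon)/d$ for every collection of uploads.

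The theorem is deterministic, and one set of corrections serves all alignments. In particular, it covers overlapping collaborative groups with different backbones.

The proof follows a random walk that alternates between clients and alignments. Each step adds a fresh error, which correlates with a prescribed matrix with probability of order $1/M$. There are far fewer than $M^{d+1}$ possible endpoints, so the endpoint can remember at most $d$ of the added errors. By (A1), however, the endpoints nearly determine the net displacement. Added errors must therefore be cancelled at a rate of at least about $1/d$, and this rate is bounded by the oracle gain in (4).

## 6 Error analysis

We now return to the statistical model and assume Assumptions 1–2 throughout.

**Theorem 3 (MARC gain).** Let $\varepsilon\in(0,1)$ and let $d\ge1$ be an integer. If
$$K\le(c\varepsilon^{10}m/d)^{d+1}\qquad\text{and}\qquad\ell\ge C\varepsilon^{-12}d^2(r+\log m),$$
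then MARC with parameters (3) has gain at least $(1-\varepsilon)/d$.

The procedure does not depend on $d$ or $\varepsilon$. Together with Theorem 1, this determines the minimax gain.

**Corollary 1 (The staircase).**

(i) Fix $d\ge1$, and let $m\to\infty$ with $\ell\gg r+\log m$. If $\binom{m+d-1}{d}\le K=o(m^{d+1})$, then $\mathsf G\to1/d$. In particular, for every fixed $\alpha\ge1$,
$$K=\lfloor m^\alpha\rfloor\quad\Longrightarrow\quad\mathsf G\to\frac1{\lfloor\alpha\rfloor}.$$

(ii) If $\log m\ll\log K\ll m$ and $\ell\gg(\log K)^2(r+\log m)$, then
$$\mathsf G=(1+o(1))\frac{\log(m/\log K)}{\log K}.$$

(iii) If $K\le e^{cm}$ and $\ell\ge Cm^2(r+\log m)$, then $\mathsf G\ge1/m$.

By part (iii) and Theorem 1(ii), the smallest benign set that can be guaranteed a gain in sufficiently wide layers has size $\Theta(\log K)$. The next result locates each step of the staircase.

**Theorem 4 (Sharp thresholds).** Fix $d\ge2$, and let $m\to\infty$ with $\ell\gg r+\log m$. If $\limsup K\,d!/m^d<1$, then $\liminf\mathsf G>1/d$.

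Since $\binom{m+d-1}{d}\sim m^d/d!$, the construction in Theorem 1(i) is asymptotically the cheapest way to force the gain down to $1/d$. This is a geometric analogue of the Kruskal–Katona bound for set systems [15, 16], with no combinatorial structure assumed on the uploads.

**Theorem 5 (Polynomial time).** Fix $d\ge1$ and $\varepsilon\in(0,1)$. There are $c',C',\delta>0$, depending only on $(d,\varepsilon)$, with the following property. If $K\le c'm^{d+1}$ and $\ell\ge C'(r+\log m)$, then Algorithm 1 with $N=\lceil K(64d/\varepsilon)^2\rceil$ has gain at least $(1-\varepsilon)/d$. It uses polynomially many arithmetic operations, singular value decompositions and linear programs of polynomial size.

## 7 Summary

The collaborative gain in federated LoRA outlasts the identifiability of the benign set. It decreases through the values $1,1/2,1/3,\dots$, reaches $1/d$ at $K\sim m^d/d!$, and disappears only at exponentially large $K$.

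These results have limits. The negative results use uploads that depend on the benign errors, so they do not cover independent contamination or clients with private validation data. The positive results assume a known common noise level. Their constants are not optimized, and the running-time exponent is too large for practical use.

Three questions remain open: the shape of the gain for $K=xm^d/d!$ with $0<x<1$, the exponential rate at which the gain reaches zero, and the gain when $r$ is proportional to $\min(p,q)$.

# Supplementary Material

## S1 Proofs for identifiability (Section 5.1)

**Proof of Theorem 1.** Surplus clients can upload zero, so we take $K$ equal to the stated bound.

We draw $\mathcal C$, the parameters and the uploads at random, in such a way that Assumption 1 holds conditionally on $\mathcal C$ and the parameters. The conditional law of the other uploads is then a valid contamination. Let $k^*$ be uniform on $\mathcal C$, and put $\Phi_k=\widehat W^{(k)}-\widetilde W^{(k)}$. Every procedure satisfies
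$$\operatorname{gain}(\widetilde W)\le\mathbb E\big[2\langle\Xi_{k^*},\Phi_{k^*}\rangle-\|\Phi_{k^*}\|^2\big]\le\big\|\mathbb E[\Xi_{k^*}\mid k^*,\text{uploads}]\big\|_2^2.\tag{S1}$$
Conditioning on more information can only increase such a norm. Below, $Z_0,Z_1,\dots$ are independent matrices with independent $N(0,1/(pq))$ entries, and $\omega\to\infty$.

*(i)* Put $n=m+d-1$. Fix $A$ with orthonormal rows, and let $P=A^\top A$. For each $d$-subset $T$ of $[n]$, set
$$\widehat W^{(T)}=\omega Z_0+\sum_{i\in T}Z_i+B^{(T)}A,$$
where the $B^{(T)}$ have independent $N(0,\omega^2)$ entries. Independently draw a uniform $(d-1)$-subset $U$, and let $\mathcal C=\{T:T\supset U\}$. Assumption 1 holds with
$$W_0=\omega Z_0+\sum_{i\in U}Z_i,\qquad\Xi_{U\cup\{i\}}=Z_i.$$

Given $k^*=T$, the element of $T\setminus U$ is uniform on $T$ and independent of all the matrices. The conditional mean in (S1) is therefore $\mathbb E[\bar Z_T\mid\text{uploads}]$, where $\bar Z_T$ is the average of the $Z_i$ over $T$. With $\bar Z$ the average over $[n]$, write
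$$\bar Z_T=(\bar Z_T-\bar Z)(I-P)+\bar Z(I-P)+\bar Z_TP.$$
The first term has second moment $\frac{p-r}{p}(\frac1d-\frac1n)$, which is the claimed bound. It remains to show that the conditional means of the other two terms tend to zero in $L^2$.

For the second term, reveal all $Z_i-\bar Z$, all $B^{(T)}$, and $\omega Z_0+d\bar Z$. For the third, reveal $Z_0$, all $Z_i(I-P)$, and all $\sum_{i\in T}Z_iA^\top+B^{(T)}$. Each collection determines the uploads. In each case the Gaussian target is observed only through independent Gaussian noise of diverging variance, so its conditional mean tends to zero in $L^2$.

*(ii)* Draw $\sigma$ uniformly from $\{\pm1\}^m$. Set $W_0=\omega Z_0$, take all adapters zero, and put $O=W_0+\sum_{i=1}^m\sigma_iZ_i$. Index the clients by the $m2^{m-1}$ edges of the cube. The edge in direction $i$ with remaining coordinates $(x_j)_{j\ne i}$ uploads
$$O-\sum_{j\ne i}x_jZ_j.$$
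Let $\mathcal C$ consist of the edges at $\sigma$. They upload $W_0+\sigma_iZ_i$, as Assumption 1 requires.

The edge $k^*$ reveals its direction $i$ and $(\sigma_j)_{j\ne i}$. Reveal also $O,Z_1,\dots,Z_m$. With $Y=W_0+\sigma_iZ_i$, the conditional mean of the error is
$$Z_i\tanh\big(pq\langle Y,Z_i\rangle/\omega^2\big).$$
It tends to zero in $L^2$ by dominated convergence.

*(iii)* Draw a uniform sign $\sigma$, with $W_0=\omega Z_0$ and zero adapters. Client 1 uploads $Y=W_0+\sigma Z_1$. For $2\le i\le m$ and $x=\pm1$, client $(i,x)$ uploads $Y-xZ_1+Z_i$. Let $\mathcal C$ contain client 1 and the clients $(i,\sigma)$. The calculation in (ii) gives $\mathbb E[\Xi_1\mid\text{uploads}]\to0$ in $L^2$, so the Bayes risk of client 1 tends to one. ∎

## S2 Proofs for stable recovery (Section 5.2)

### S2.1 Notation

We assume (6) with $c=1/200$ and prove $V\ge(1-36\varepsilon)/d$. Replacing $\varepsilon$ by $\varepsilon/36$ and decreasing $c$ then gives Theorem 2. Set
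$$t=\lceil d/\varepsilon^2\rceil\le\frac{2d}{\varepsilon^2},\qquad\eta=\frac{\varepsilon\sqrt d}{t},\qquad\beta=\delta+\frac2M,\qquad b=1+2\sqrt\beta.$$
Since $K\ge1$, condition (6) gives $1/M\le c\varepsilon^{10}/d$. Hence
$$16\beta\le\frac{\varepsilon^6}{4d}\le\eta^2,\qquad t\sqrt\beta\le\frac{\varepsilon\sqrt d}4,\qquad b\le1+\frac\varepsilon4.\tag{S2}$$

Fix $\nu$ as in (4), and let $\pi$ be the marginal law of $k$. Define
$$\bar E_h=\sum_kw_h(k)E_{h,k},\qquad e(h,k)=E_{h,k}-\bar E_h,\qquad\phi(k)=\mathbb E[e(h,k)\mid k].$$

Consider the walk $k_0,h_1,k_1,h_2,k_2,\dots$. Here $k_0\sim\pi$, the alignment $h_s$ is drawn from the law of $h$ given $k=k_{s-1}$, and $k_s\sim w_{h_s}$. The walk is stationary and reversible. Let $\mathcal F_s$ and $\mathcal G_s$ be generated by the walk up to $k_s$ and up to $h_s$, respectively.

Let $\mathsf T$ be the transition operator of $(k_s)$. It acts on matrix-valued functions, with inner product $\langle f,g\rangle_\pi=\mathbb E\langle f(k),g(k)\rangle$. It is self-adjoint, and it is positive semidefinite because
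$$\langle f,\mathsf Tf\rangle_\pi=\|\mathbb E[f(k)\mid h]\|_2^2.$$

Finally, put
$$e_s=e(h_s,k_s),\qquad e_s'=e(h_s,k_{s-1}),\qquad F=\sum_{s=1}^te_s,\qquad F'=\sum_{s=1}^te'_s.$$
Then $e'_s$ is $\mathcal G_s$-measurable, $\mathbb E[e_s\mid\mathcal G_s]=0$, and $\mathbb E[e'_s\mid\mathcal F_{s-1}]=\phi(k_{s-1})$.

### S2.2 Supporting results

The first lemma shows that the errors of an alignment cannot concentrate in one direction. It does not use (6).

**Lemma S1.** For every alignment $h$, every $\|u\|\le1$ and every $x>\sqrt\delta$,
$$\sum_kw_h(k)\langle E_{h,k},u\rangle^2\le\beta,\qquad w_h\{k:\langle E_{h,k},u\rangle\ge x\}\le\frac{1+\delta}{M(x^2-\delta)}.$$

*Proof.* Drop the index $h$. The operator $\sum_kw(k)E_k\otimes E_k$ has the same nonzero eigenvalues as the matrix $(w(k)\langle E_j,E_k\rangle)_{j,k}$. By (A2) and (A3), the absolute row sums of this matrix are at most $\delta+(1+\delta)/M\le\beta$. This proves the first bound.

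Let $S$ be the set in the second bound, and let $y=w(S)$. Then
$$x^2y^2\le\Big\|\sum_{k\in S}w(k)E_k\Big\|^2\le y\Big(\delta y+\frac{1+\delta}M\Big).$$
Rearranging completes the proof. ∎

The first bound and Jensen's inequality give $\|\bar E_h\|\le\sqrt\beta$. Consequently,
$$\big|\|e_s\|-1\big|\le2\sqrt\beta,\qquad v_0:=\|e_s\|_2^2\in[1-2\beta,1+\beta],$$
and the same holds for $e_s'$. For $\mathcal G_s$-measurable $u$ with $\|u\|\le1$, we also obtain
$$\mathbb E[\langle e_s,u\rangle^2\mid\mathcal G_s]\le\beta,\qquad\mathbb P\big(\langle e_s,u\rangle\ge x+\sqrt\beta\mid\mathcal G_s\big)\le\frac{1+\delta}{M(x^2-\delta)}.\tag{S3}$$

Let $Q_s$ be the orthogonal projector, in the space of matrices, onto the span of $e_1,\dots,e_{s-1}$. The matrices $\tilde e_s=e_s-Q_se_s$ are mutually orthogonal and have norm at most $b$. The $Q_se_s$ are martingale differences, so (S3) gives
$$\Big\|F-\sum_{s=1}^t\tilde e_s\Big\|_2^2=\sum_{s=1}^t\|Q_se_s\|_2^2\le t^2\beta.\tag{S4}$$

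The next lemma makes precise the claim that the endpoints remember at most $d$ errors.

**Lemma S2.** Let $v$ be a matrix-valued function of $(k_0,k_t)$. There is an $\mathcal F_t$-measurable set $L\subseteq[t]$ with $|L|\le d$ such that
$$\mathbb E\langle F,v\rangle\le\mathbb E\Big\langle\sum_{s\in L}\tilde e_s,v\Big\rangle+3\varepsilon\sqrt d\,\|v\|_2\le(1+4\varepsilon)\sqrt d\,\|v\|_2.$$

*Proof.* For each $k\in[K]$, let $u_k=v(k_0,k)/\|v(k_0,k)\|$, with $u_k=0$ if this is undefined. Call $s\in[t]$ a *hit for $k$* if $\langle\tilde e_s,u_k\rangle\ge\eta$.

We have $\langle\tilde e_s,u_k\rangle=\langle e_s,u_k-Q_su_k\rangle$, and $u_k-Q_su_k$ is $\mathcal G_s$-measurable with norm at most one. Apply (S3) with $x=3\eta/4$. By (S2), a hit has conditional probability at most
$$\frac4{M\eta^2}\le\frac{16d}{\varepsilon^6M}.$$

Let $\mathcal B$ be the event that some $k$ has more than $d$ hits. A union bound over $k$ and over sets of $d+1$ times gives
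$$\mathbb P(\mathcal B)\le K\binom t{d+1}\Big(\frac{16d}{\varepsilon^6M}\Big)^{d+1}\le K\Big(\frac{87d}{\varepsilon^8M}\Big)^{d+1}\le(87c\varepsilon^2)^{d+1}\le\frac{\varepsilon^4}2.$$

Let $L$ be the set of hits for $k_t$ outside $\mathcal B$, and let $L=\emptyset$ on $\mathcal B$. Then
$$\Big\langle\sum_{s\notin L}\tilde e_s,v\Big\rangle\le\big(t\eta+b\sqrt t\,\mathbf 1_{\mathcal B}\big)\|v\|.$$
By (S4) and Cauchy–Schwarz, the first inequality of the lemma holds with coefficient
$$t\sqrt\beta+t\eta+b\sqrt{t\,\mathbb P(\mathcal B)}\le(\tfrac14+1+b)\,\varepsilon\sqrt d\le3\varepsilon\sqrt d.$$
The second follows from $\|\sum_{s\in L}\tilde e_s\|\le b\sqrt d$. ∎

The last lemma is the only place in this section where the adapters enter.

**Lemma S3.** The displacement $X=F-F'$ satisfies $\|X-\mathbb E[X\mid k_0,k_t]\|\le\varepsilon\sqrt t$.

*Proof.* We have $e_s-e'_s=E_{h_s,k_s}-E_{h_s,k_{s-1}}$. Summing (A1) along the walk shows that $X$ differs from $\widehat W^{(k_t)}-\widehat W^{(k_0)}$ by a matrix of rank at most $t\rho$. By (A2), $\|X\|_{\rm op}\le2t\kappa$.

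For two walks with the same endpoints, the difference of their displacements thus has rank at most $2t\rho$ and spectral norm at most $4t\kappa$. By (6), its Frobenius norm is at most
$$4t\kappa\sqrt{2t\rho}\le8\sqrt{2c}\,\varepsilon\sqrt t\le\varepsilon\sqrt t.$$
Averaging over the second walk proves the claim. ∎

### S2.3 Proof of Theorem 2

Define $\psi(k)=\mathbb E[F\mid k_t=k]$. The Markov property and reversibility give
$$\psi=\sum_{j=0}^{t-1}\mathsf T^j\phi.$$
Since $\|\psi\|_2^2=\mathbb E\langle F,\psi(k_t)\rangle$, Lemma S2 yields
$$\|\psi\|_2\le(1+4\varepsilon)\sqrt d.\tag{S5}$$

We next bound $\langle\phi,\psi\rangle_\pi$ from below. The martingale property and time reversal give $\|F\|_2^2=\|F'\|_2^2=tv_0$. For $s'\le s$ we have $\mathbb E\langle e_s,e'_{s'}\rangle=0$. For $s'>s$,
$$\mathbb E\langle e_s,e'_{s'}\rangle=\langle\phi,\mathsf T^{s'-s-1}\phi\rangle_\pi\ge0.$$
Therefore $\mathbb E\langle F,F'\rangle\le t\langle\phi,\psi\rangle_\pi$, and
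$$\mathbb E\langle F,X\rangle\ge t\big(v_0-\langle\phi,\psi\rangle_\pi\big).$$

On the other hand, $v=\mathbb E[X\mid k_0,k_t]$ satisfies $\|v\|_2\le2\sqrt{tv_0}$. Lemmas S2 and S3, together with $\sqrt d\le\varepsilon\sqrt t$, give
$$\mathbb E\langle F,X\rangle\le\sqrt{tv_0}\,\big\{2(1+4\varepsilon)\sqrt d+\varepsilon\sqrt t\big\}\le12\varepsilon t.$$
Comparing the two bounds,
$$\langle\phi,\psi\rangle_\pi\ge v_0-12\varepsilon\ge1-13\varepsilon.\tag{S6}$$

By (S5), (S6) and Cauchy–Schwarz, $\|\phi\|_2\ge(1-17\varepsilon)/\sqrt d$. Undoing the centering costs at most $\sqrt\beta\le\varepsilon/\sqrt d$. Hence
$$\|\mathbb E[E_{h,k}\mid k]\|_2^2\ge\frac{1-36\varepsilon}d.$$
This holds for every $\nu$, so (4) completes the proof. ∎

## S3 Proofs for error analysis (Section 6)

### S3.1 Supporting results

Let $\Omega$ be the event that, for all $j,k\in\mathcal C$,
$$|\langle\Xi_j,\Xi_k\rangle-\mathbf 1\{j=k\}|\le\ell^{-1/2},\qquad\|\Xi_k\|_{\rm op}\le3\ell^{-1/2}.$$
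Let $h^*$ consist of the uniform weights on $\mathcal C$ and the true errors. On $\Omega$, it is an alignment with parameters (3).

**Lemma S4.** Let $\ell\ge C\log m$ and $g\in[0,1]$. Suppose a procedure always has $\|\Phi_k\|\le2$, and has $\Gamma(\Phi,h^*)\ge g$ on $\Omega$. Then its gain is at least $g-9e^{-c\ell}$.

*Proof.* We use two standard bounds [9, 10]. By Bernstein's inequality, each inner product deviates from its mean by more than $x\le1$ with probability at most $2e^{-cpqx^2}$. A standard Gaussian $q\times p$ matrix has spectral norm above $\sqrt p+\sqrt q+x$ with probability at most $e^{-x^2/2}$. A union bound gives $\mathbb P(\Omega^c)\le3m^2e^{-c\ell}$.

The expected reduction in MSE equals $\mathbb E\,\Gamma(\Phi,h^*)$, and we always have
$$\Gamma(\Phi,h^*)\ge-4-\frac4m\sum_{k\in\mathcal C}\|\Xi_k\|.$$
Cauchy–Schwarz now gives $\mathbb E\,\Gamma(\Phi,h^*)\ge g-9\sqrt{\mathbb P(\Omega^c)}$. ∎

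### S3.2 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** For suitable $c$ and $C$, the parameters (3) satisfy (6) with $\varepsilon/2$ in place of $\varepsilon$. On $\Omega$, Theorem 2 gives $\Gamma(\Phi,h^*)\ge V\ge(1-\varepsilon/2)/d$, whatever the contaminated uploads are. The condition on $\ell$ makes the loss in Lemma S4 at most $\varepsilon/(2d)$. ∎

**Proof of Corollary 1.** Part (i) follows from Theorems 1(i) and 3, using $\binom{m+d-1}{d}\le m^d$ for the last statement.

For (ii), let $d_0=\log K/\log(m/\log K)$. Then $d_0\to\infty$ and $\log(m/d_0)\sim\log(m/\log K)\to\infty$. For fixed $\varepsilon$, Theorem 3 eventually applies with $d=\lceil(1+\varepsilon)d_0\rceil$. Theorem 1(i) eventually applies with $d=\lfloor(1-\varepsilon)d_0\rfloor$, because $\binom{m+d-1}{d}\le(6m/d)^d$ for $d\le m$. Let $\varepsilon\to0$.

For (iii), Theorem 3 with $\varepsilon=1/2$ allows $K\le(c_0m/d)^{d+1}$ for an absolute $c_0\le1$. Take $d=\lfloor c_0m/3\rfloor$. If $c$ is small enough, $2\le K\le e^{cm}$ implies $d\ge1$ and $K\le3^{d+1}$. The gain is then at least $1/(2d)\ge1/m$. ∎

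### S3.3 Proof of Theorem 4

Use the parameters (3) and suppose the conclusion fails. By Lemma S4 and (4), along a subsequence there are uploads and distributions $\nu$ with $\|\phi\|_2^2\le1/d+o(1)$.

Since $K\le m^d$ eventually, we may let $\varepsilon\to0$ so slowly that (6) holds. We keep the notation of Section S2, so $t^2\beta\to0$. Write $Y\approx Y'$ if $\|Y-Y'\|\to0$ in probability. "With high probability" means with probability tending to one.

*Step 1: each endpoint is a sum of exactly $d$ errors.* By (S5), (S6) and the bound on $\|\phi\|_2$,
$$\|\psi\|_2^2\to d,\qquad\|\psi-d\phi\|_2\to0.\tag{S7}$$
Apply Lemma S2 with $v=\psi(k_t)$, for which $\mathbb E\langle F,v\rangle=\|\psi\|_2^2$. Expanding the square gives
$$\Big\|\psi(k_t)-\sum_{s\in L}\tilde e_s\Big\|_2^2\le b^2\,\mathbb E|L|-\|\psi\|_2^2+o(1).$$
Thus the left side tends to zero, and $|L|=d$ with high probability. By (S4), we may replace $\tilde e_s$ by $e_s$.

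By stationarity, for $0\le i\le d$ there are $\mathcal F_{t+i}$-measurable sets $L_i\subseteq[t+i]$, of size $d$ with high probability, such that
$$\psi(k_{t+i})\approx\sum_{s\in L_i}e_s.\tag{S8}$$
Moreover, (S3) gives
$$\mathbb E\sum_{s<s'\le t+d}\langle e_s,e_{s'}\rangle^2\le(t+d)^2b^2\beta\to0.$$
So the Gram matrix of $e_1,\dots,e_{t+d}$ differs from the identity by $o(1)$ in spectral norm, in probability.

*Step 2: each move exchanges one error.* Let $\bar\psi(h)=\mathbb E[\psi(k)\mid h]$. We have $(I-\mathsf T)\psi=\phi-\mathsf T^t\phi$ and $\langle\psi,\mathsf T^t\phi\rangle_\pi\ge0$. Therefore
$$\begin{aligned}\|\psi(k)-\bar\psi(h)-e(h,k)\|_2^2&=\langle\psi,(I-\mathsf T)\psi\rangle_\pi-2\langle\phi,\psi\rangle_\pi+v_0\\&\le v_0-\langle\phi,\psi\rangle_\pi\le12\varepsilon.\end{aligned}$$
Hence $\psi(k_s)-\psi(k_{s-1})\approx e_s-e_s'$. With (S8), this gives
$$e'_{t+i}\approx e_{t+i}+\sum_{s\in L_{i-1}}e_s-\sum_{s\in L_i}e_s,\qquad1\le i\le d.$$

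The left side has norm tending to one. With high probability, the sets $L_{i-1}\cup\{t+i\}$ and $L_i$ therefore differ in exactly one index $s_i$. Their sizes are $d+1$ and $d$, so $e'_{t+i}\approx e_{s_i}$. Also $\langle e_{t+i},e'_{t+i}\rangle\approx0$ by (S3), which rules out $s_i=t+i$. Thus, with high probability,
$$s_i\in L_{i-1},\qquad L_i=(L_{i-1}\setminus\{s_i\})\cup\{t+i\}.$$

*Step 3: the discarded error is nearly uniform.* List $L_0$ as $l_1<\dots<l_d$, taking $l_i=i$ if $|L_0|\ne d$. Define the $\mathcal G_{t+i}$-measurable event
$$\mathcal R_i=\{\langle e'_{t+i},e_{l_i}\rangle>1/2\}.$$
By Step 2, $\mathbf 1_{\mathcal R_i}\approx\mathbf 1\{s_i=l_i\}\approx\langle e'_{t+i},e_{l_i}\rangle$. These variables are bounded, so we may take conditional expectations. Using (S7) and (S8),
$$\mathbb P(\mathcal R_i\mid\mathcal F_{t+i-1})\approx\langle\phi(k_{t+i-1}),e_{l_i}\rangle\approx\frac{\mathbf 1\{l_i\in L_{i-1}\}}d.\tag{S9}$$

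Outside an event of vanishing probability, $\mathcal R_1\cap\dots\cap\mathcal R_{i-1}$ implies $l_i\in L_{i-1}$. By induction, $\mathcal R=\bigcap_{i\le d}\mathcal R_i$ has probability tending to $d^{-d}$. On $\mathcal R$, again outside an event of vanishing probability, $L_d=\{t+1,\dots,t+d\}$.

*Step 4: counting endpoints.* Fix $\xi\in(0,1)$, and put
$$\mathcal R_i'=\mathcal R_i\cap\{\mathbb P(\mathcal R_i\mid\mathcal F_{t+i-1})\le(1+\xi)/d\}.$$
For each $k$ in the support of $\pi$, let $u_i(k)=\psi(k)-\sum_{j=1}^{i-1}e_{t+j}$. Let $\mathcal H_i(k)$ be the event that $u_i(k)\ne0$ and
$$\Big\langle e_{t+i},\frac{u_i(k)}{\|u_i(k)\|}\Big\rangle\ge\frac{1-\xi}{\sqrt{d-i+1}}.$$
By (S3) with $M=m$, uniformly in $k$,
$$\mathbb P(\mathcal H_i(k)\mid\mathcal G_{t+i})\le(1+o(1))\frac{d-i+1}{(1-\xi)^2m}.$$

On $\mathcal R$ we have $u_i(k_{t+d})\approx\sum_{j=i}^de_{t+j}$. Together with (S9), this shows that $\mathcal R$ implies all the events $\mathcal R_i'$ and $\mathcal H_i(k_{t+d})$, outside an event of vanishing probability. A union bound over the endpoint and successive conditioning give
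$$d^{-d}-o(1)\le\sum_k\mathbb P\Big(\bigcap_{i=1}^d\big(\mathcal R_i'\cap\mathcal H_i(k)\big)\Big)\le K\Big(\frac{1+\xi}d\Big)^d\frac{(1+o(1))\,d!}{(1-\xi)^{2d}m^d}.$$
Letting $\xi\to0$ yields $\liminf K\,d!/m^d\ge1$ along the subsequence, a contradiction. ∎

### S3.4 Proof of Theorem 5

Let $c\le1$ be the constant of Theorem 2. Put $\varepsilon'=\varepsilon/4$ and $\delta=c(\varepsilon')^6/d$. For small $c'$ and large $C'$, the parameters (5) satisfy (6) with $\varepsilon'$. Also $m\ge a$, because $m\le K\le c'm^{d+1}$.

Restricting the family of alignments can only increase the value of (2). Hence the output of Algorithm 1 has gain at least $(1-2\varepsilon')/d$ under every alignment $(J,w)$ with $w\in\mathcal W_J$. We show that, on $\Omega$, one of these alignments is close to $h^*$.

Fix $J\subseteq\mathcal C$ of size $a$, and let $\bar\Xi_J$ be its average error. For $k\in\mathcal C$,
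$$\widehat W^{(k)}-\frac1a\sum_{j\in J}\widehat W^{(j)}=\Delta_k+(\Xi_k-\bar\Xi_J),\qquad\operatorname{rank}\Delta_k\le(a+1)r.$$
The second term has spectral norm at most $\kappa$, so Weyl's inequality gives $\|E_{J,k}\|_{\rm op}\le\kappa$. The matrix $E_{J,k}-(\Xi_k-\bar\Xi_J)$ has rank at most $\rho$ and spectral norm at most $2\kappa$. For large $C'$, it follows that
$$\|E_{J,k}-\Xi_k\|\le\sqrt{1/a+\ell^{-1/2}}+2\kappa\sqrt\rho\le\delta/4.\tag{S10}$$
We may also assume $\ell^{-1/2}\le\delta^2/32$. Then (A2) holds for all $k\in\mathcal C$, so $\mathcal C\subseteq S_J$.

Now let $j\in S_J$ and $k\in\mathcal C$. Since $\|E_{J,j}\|\le2$, the inequality $|\langle E_{J,j},E_{J,k}\rangle|>\delta$ implies $|\langle E_{J,j}/2,\Xi_k\rangle|>\delta/4$. Apply Lemma S1 to $h^*$, with its parameters (3) and $u=\pm E_{J,j}/2$. The fraction of such $k\in\mathcal C$ is at most $128/(m\delta^2)=1/M$. The uniform weights on $\mathcal C$ therefore belong to $\mathcal W_J$.

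By (S10), replacing $E_{J,k}$ with $\Xi_k$ changes the gain by at most $\delta\le\varepsilon'/d$. Thus $\Gamma(\overline\Phi,h^*)\ge(1-3\varepsilon')/d$ on $\Omega$, and Lemma S4 gives the stated gain.

Finally, $a$ depends only on $(d,\varepsilon)$. The algorithm computes at most $K^{a+1}$ singular value decompositions and solves at most $NK^a$ linear programs, each with $O(K)$ variables and constraints. ∎

## References

[1] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

[3] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.

[4] Z. Chen, S. Compton, D. Kane and J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

[5] I. Diakonikolas, D. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

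[6] D. Dmitriev, R.-D. Buhai, S. Tiegel, A. Wolters, G. Novikov, A. Sanyal, D. Steurer and F. Yang. Robust mixture learning when outliers overwhelm small groups. arXiv:2407.15792, 2024.

[7] Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 51, 2023.

[8] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

[9] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, 2001.

[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, 67, 2005.

[12] D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

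[13] S. He, L. Chen and L. Feng. Federated LoRA fine-tuning for LLMs via collaborative alignment. arXiv:2605.21217, 2026.

[14] E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

[15] G. O. H. Katona. A theorem of finite sets. In *Theory of Graphs*, 1968.

[16] J. B. Kruskal. The number of simplices in a complex. In *Mathematical Optimization Techniques*, 1963.

[17] T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

[18] M. A. Managoli, V. M. Prabhakaran and S. Diggavi. Robust federated personalised mean estimation for the Gaussian mixture model. arXiv:2504.19955, 2025.

[19] A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134, 2006.

[20] N. Ozawa. A functional analysis proof of Gromov's polynomial growth theorem. *Annales Scientifiques de l'École Normale Supérieure*, 51, 2018.

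[21] M. Qiao. Do outliers ruin collaboration? arXiv:1805.04720, 2018.

[22] Y. Tian, Y. Gu and Y. Feng. Learning from similar linear representations: Adaptivity, minimaxity, and robustness. *Journal of Machine Learning Research*, 26, 2025.

[23] Y. Tian, M. Li and M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

[24] L. F. Toso, J. Anderson, R. Pinot and N. Gupta. Byzantine-robust federated representation learning. arXiv:2609.36660, 2026.
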